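# Near-Optimal Path Planning for Minimizing the Expected Cost until Success in Correlated Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot moves on a graph with edge costs and stops at the first node where its task succeeds. It observes only success or failure. We study how to minimize its expected cost when successes are correlated, so that each failure changes the odds elsewhere. In our main model the log-odds of success form a Gaussian vector with bounded variances and an otherwise arbitrary mean and covariance. For each fixed variance bound and $\epsilon>0$, we give a randomized polynomial-time planner whose expected cost is at most $1+\epsilon$ times the optimum on planar graphs, and on graphs excluding any fixed minor. On arbitrary graphs we obtain a factor of 14, whatever the fixed variance bound. Both results hold for every class of latent-variable models that meets a dispersion condition and permits posterior sampling. One such class is wireless connectivity on a grid with correlated shadowing and Nakagami fading of fixed parameters. Under standard complexity assumptions, arbitrary graphs admit no approximation scheme, and with unbounded variances even trees admit no constant factor.

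## I. Introduction

Consider a rover looking for water. After several dry sites in one kind of terrain, it should expect less from similar sites, including distant ones. Or consider a robot looking for a spot from which it can reach a remote station. A few failed transmissions suggest that it is in a shadow, and that nearby spots will fail too. In both scenarios a failure is informative, and a good path must anticipate what its own failures will reveal.

Muralidharan and Mostofi [1] posed the Min-Exp-Cost-Path problem for such scenarios, assuming that nodes succeed independently. They proved NP-hardness, gave a planner that is $\epsilon$-suboptimal in the limit, and asked for polynomial-time guarantees. For a closely related independent model, van Ee and Sitters [2] obtained factors of $3.59+\epsilon$ on trees and $14.4+\epsilon$ in general. Harris, Nagarajan and Tan [3] obtained 9.5 when independent tests are batched into tours. Lyu et al. [4] gave exact and bounded-suboptimal search methods without a polynomial time bound. Approximation schemes are known for related deterministic problems, such as minimum latency on trees and in the plane [5] and $k$-stroll on minor-free graphs [6]. Less is known under correlation. An arbitrary list of scenarios leads to group Steiner problems and polylogarithmic factors [7]. For log-Gaussian Cox processes, work on sensor placement replaces the void probability by moment approximations [8].

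Correlation changes the nature of the problem. With independent nodes, the probability that a set fails is determined by one additive weight, which a dynamic program can store. With a Gaussian prior of full rank, it is a high-dimensional integral that couples parts of the graph which the robot cannot travel between cheaply.

**Statement of contribution:** We give a randomized polynomial-time approximation scheme for Min-Exp-Cost-Path with correlated successes on graphs excluding a fixed minor (Theorem 2), and a factor of 14 on all graphs (Theorem 3). We assume posterior sampling and a condition that we call dispersion. It holds for Gaussian log-odds of bounded variance, with no assumption on the rank, signs or spatial decay of the covariance. To our knowledge, no approximation scheme was known for this model, even on trees. We also show that neither the restriction on the graph nor the variance bound can be dropped from the scheme, under standard complexity assumptions (Theorem 1). The exponents in our running times are large constants.

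The main step splits the graph into a constant number of regions, and then optimizes a convex function of a random variable in one pass over them. The pass uses Frank–Wolfe steps [9] in random order, an idea from online convex programming [10]; see also [11]. Representative sets [12] keep the route connected while its pieces are replaced. We also use Le's embedding theorem [6], the restart idea of Sitters [5], and a recursion on failure probabilities in the style of [13].

Section II defines the model and Section III proves the hardness results. Sections IV and V present the two planners, and Section VI applies them to the two scenarios above.

## II. Problem Formulation

### A. Min-Exp-Cost-Path with Correlated Successes

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes, rational edge costs $l_e\ge l_{\min}>0$, and a start node $v_s$. The environment is an unobserved random variable $Z$. Given $Z$, the nodes succeed independently, node $v$ with probability $p_v(Z)$. Outcomes do not change over time. As in [1], at least one given node is *terminal*, meaning $p_v\equiv1$.

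Paths start at $v_s$ and may revisit nodes. A path $\mathcal P$ has cost $l(\mathcal P)$ and node set $\mathcal V(\mathcal P)$, and $\mathcal V_t(\mathcal P)$ is the set of nodes it reaches within cost $t$. Define

$$F(S)=\mathbb E\prod_{v\in S}(1-p_v(Z)),\qquad C(\mathcal P)=\int_0^{l(\mathcal P)}F(\mathcal V_t(\mathcal P))\,dt .$$

Thus $F(S)$ is the probability that all of $S$ fails, and $C(\mathcal P)$ is the expected cost until success. Let OPT be the minimum of $C$ over paths that end at a terminal. A constant $Z$ gives the problem of [1].

The robot observes only the success or failure of the nodes it visits. Until it stops, it has seen only failures. Every deterministic policy is therefore a path, and OPT is also the optimum over policies that update their beliefs as they move.

### B. Dispersed Models

When $F(A)>0$, let $\mathbb E_A$ denote expectation over $Z$ given that all of $A$ fails. Put $F_A(S)=F(A\cup S)/F(A)$, and define $C_A$ as $C$ with $F_A$ in place of $F$. Let $\Lambda_S=\sum_{v\in S}p_v(Z)$. For $S$ disjoint from $A$, we call $\mathbb E_A\Lambda_S$ the *mass* of $S$. It is the expected number of successes in $S$.

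**Definition 1 (Dispersion).** A class of models is *dispersed* if, for each $\rho\in(0,1)$, there are constants $\delta_0(\rho)>0$ and $M(\rho)>0$ with the following properties. For every model in the class and all disjoint $A,S$ with $F(A)>0$:

- **(D1)** If $\mathbb E_A\Lambda_S\le\delta_0(\rho)$, then $\mathbb E_A[\Lambda_S\min(1,\Lambda_S)]\le\rho\,\mathbb E_A\Lambda_S$.
- **(D2)** If $\mathbb E_A\Lambda_S\ge M(\rho)$, then $F_A(S)\le\rho$.

Condition (D1) says that a small mass is not due to a rare environment in which $S$ is rich. Condition (D2) says that a large mass makes success likely.

In a *Gaussian model*, $Z\sim\mathcal N(\mu,\Sigma)$ is indexed by the nodes and $p_v(Z)=q_v(Z_v)$. Each link $q_v:\mathbb R\to[0,1]$ is continuously differentiable, and $1-q_v$ is log-concave. Constant links are allowed.

**Lemma 1.** For fixed positive $\sigma,\lambda,\kappa$, each of the following classes is dispersed:

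- (a) Gaussian models with $\Sigma_{vv}\le\sigma^2$ and $|q_v'|\le\lambda q_v$ for all $v$.
- (b) Gaussian models with operator norm $\|\Sigma\|\le\sigma^2$ and $|q_v'|\le\lambda\sqrt{q_v}$ for all $v$.
- (c) Models with any distribution of $Z$ in which $p_v(z)\le\kappa\,p_v(z')$ for all $v,z,z'$.

*Proof.* Deferred to Appendix A. ∎

We assume a *posterior sampler*. Given $A$, it returns $(p_v(Z))_v$ with $Z$ drawn conditionally on the failure of $A$, in polynomial time. Inverse-polynomial error in total variation suffices, since it only adds to the probability of a bad sample below. Gaussian models have log-concave posteriors, so [14] supplies such a sampler for the explicit links of Section VI. Arithmetic on the sampled values is needed only to inverse-polynomial accuracy.

We will use one elementary fact. If numbers $p_v\in[0,1]$ have sum $\Lambda$ and $h=1-\prod_v(1-p_v)$, then $1-e^{-\Lambda}\le h\le\min(1,\Lambda)$. Hence

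$$0\le\Lambda-h\le\Lambda\min(1,\Lambda),\qquad h^2\le\Lambda\min(1,\Lambda).\tag{1}$$

## III. Computational Complexity

We first show why an approximation scheme needs assumptions on both the graph and the model.

**Theorem 1.**

1. On arbitrary graphs there is no randomized polynomial-time approximation scheme, even for independent nodes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. For Gaussian models with logistic or constant links and unbounded variances, there is no randomized polynomial-time constant-factor approximation, even on trees, unless NP has randomized quasi-polynomial-time algorithms.

*Proof.* For the first part, take a complete graph on $n$ nodes with costs 1 and 2. For some $\gamma>0$, it is NP-hard to distinguish whether the best tour costs $n$ or at least $(1+\gamma)n$ [15], [16]. Set every $p_v=1/n$, and add a terminal at cost $3n$ from every node.

An optimal path visits every node before the terminal, since one more visit costs at most 2 and saves 3, both multiplied by the current failure probability. Revisits can be shortcut. The expected cost is then a fixed amount, at most $4n$, plus at least $(1-1/n)^{n-1}\ge1/e$ for each edge of cost 2. The two cases require zero and at least $\gamma n-1$ such edges, respectively. This is a constant gap.

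For the second part, suppose that a factor $\alpha\ge1$ is achievable. Take a rooted group Steiner instance on a tree with $k$ groups. By adding leaves of negligible cost, we may assume that the groups are disjoint and avoid the root. Guess $B$ between its optimum and twice its optimum. Put $c=\ln(80\alpha)$, and suppose that $k\ge4c$.

Give group $i$ an independent standard normal $\omega_i$, and choose $t$ so that $p=\Pr(\omega_i\ge t)\in[c/k,2c/k]$. Nodes of group $i$ have log-odds $\sigma(\omega_i-t)$, and other nodes never succeed. A node's outcome differs from the indicator of $\omega_i\ge t$ with probability $O(1/\sigma)$. For a suitable $\sigma=O(\alpha n)$, a set meeting $j$ groups thus fails with probability within $1/(80\alpha)$ of $(1-p)^j$.

Attach a terminal to the root at cost $40\alpha B$. Touring the optimal Steiner tree first shows that $\mathrm{OPT}\le2B+40\alpha B\cdot2/(80\alpha)=3B$. With probability at least $1/2$, the algorithm returns $\mathcal P$ with $C(\mathcal P)\le6\alpha B$. In that case $F(\mathcal V_{12\alpha B}(\mathcal P))\le1/2$. This prefix misses the terminal, so $1-jp\le1/2+1/80$, and it meets $j\ge k/(5c)$ groups.

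Repeat on the uncovered groups, and connect the last $4c$ groups separately. This is an $O(\log k)$-approximation for group Steiner on trees. Halperin and Krauthgamer [17] showed that a factor $\log^{2-\epsilon}k$ is hard for NP under randomized quasi-polynomial reductions. ∎

## IV. Polynomial-Time $\epsilon$-suboptimal Path Planner

**Theorem 2.** Fix $\epsilon>0$, an excluded minor, and a dispersed class of models with a posterior sampler. On graphs excluding that minor, a randomized polynomial-time algorithm returns a path $\mathcal P$ to a terminal with $\mathbb E\,C(\mathcal P)\le(1+\epsilon)\mathrm{OPT}$.

### A. Reduction to a Finite Horizon

For a failed set $A\ni v_s$ and a budget $B$, define

$$R_A(B)=\min_{l(\mathcal P)\le B}\left[\int_0^BF_A(\mathcal V_t(\mathcal P))\,dt+4B\,F_A(\mathcal V(\mathcal P))\right].$$

The second term is a penalty that will pay for returning to $v_s$. An additive approximation of this quantity is enough.

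**Lemma 2.** In the setting of Theorem 2, fix $\theta>0$. A randomized polynomial-time algorithm, given $A$ and $B$, returns a path $\mathcal Q$ with $l(\mathcal Q)\le2B$ and

$$\mathbb E\big[C_A(\mathcal Q)+4B\,F_A(\mathcal V(\mathcal Q))\big]\le R_A(B)+\theta B .$$

*Proof of Theorem 2 from Lemma 2.* Let $r=\lceil10/\epsilon\rceil$ and $\theta=2^{-r}$. Draw $i$ uniformly from $\{0,\dots,r-1\}$, and put $B_k=2^{kr-i}l_{\min}/r$. Start with $A_0=\{v_s\}$.

In round $k\ge1$, apply Lemma 2 to $A_{k-1}$ and $B_k$. Follow the resulting path $\mathcal Q_k$, retrace it to $v_s$, and set $A_k=A_{k-1}\cup\mathcal V(\mathcal Q_k)$. After the first round $\bar k$ whose budget is at least the distance from $v_s$ to a terminal, go to that terminal. The number of rounds is polynomial in the input length.

Write $a_k=F(A_k)$. Round $k$ contributes

$$X_k\le a_{k-1}C_{A_{k-1}}(\mathcal Q_k)+2B_ka_k$$

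to the expected cost, and nothing if $a_{k-1}=0$. The final leg contributes at most $B_{\bar k}a_{\bar k}$.

Let $\mathcal P^*$ be optimal and $s(t)=F(\mathcal V_t(\mathcal P^*))$, so that $\mathrm{OPT}=\int_0^\infty s$. We have $F(A_{k-1}\cup\mathcal V_t(\mathcal P^*))\le\min(a_{k-1},s(t))$. Using a prefix of $\mathcal P^*$ gives

$$a_{k-1}R_{A_{k-1}}(B_k)\le B_{k-1}a_{k-1}+\int_{B_{k-1}}^{B_k}s+4B_ks(B_k).$$

Since $\theta B_k=B_{k-1}$, Lemma 2 yields, for each fixed $i$,

$$\mathbb E[X_k+2B_ka_k]\le\mathbb E[2B_{k-1}a_{k-1}]+\int_{B_{k-1}}^{B_k}s+4B_ks(B_k).$$

These inequalities telescope. The expected total, including the final leg, is at most $\mathrm{OPT}+2B_0a_0+4\sum_kB_ks(B_k)$.

Now $\mathrm{OPT}\ge l_{\min}a_0$, so $B_0a_0\le\mathrm{OPT}/r$. Also $B_ks(B_k)\le2\int_{B_k/2}^{B_k}s$, and these intervals have disjoint interiors as $i$ and $k$ vary. The average over $i$ of $\sum_kB_ks(B_k)$ is therefore at most $2\,\mathrm{OPT}/r$. The total is at most $(1+10/r)\mathrm{OPT}$. ∎

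### B. Plans on a Graph of Small Treewidth

The remainder of this section proves Lemma 2. Fix $A$ and $B$. Keep the posterior law of $Z$, and reset $p_v=0$ for $v\in A$. Then $F_A(S)=\mathbb E_A\prod_{v\in S}(1-p_v)$, and (D1) and (D2) hold for every $S$.

Take an integer $K\ge\max(2,65/\theta)$ and define the constants

$$\eta=\frac1K,\quad M=M(\eta),\quad\rho=\frac{\eta^2}{6(M+3)},\quad\delta=\min\Big(1,\frac{\delta_0(\rho)}5\Big),$$

$$m=\Big\lfloor\frac{M+2}\delta\Big\rfloor+1,\qquad\zeta=6\rho\delta .$$

They satisfy $m\zeta\le\eta^2$.

We use Le's theorem [6, Theorem 2]. For a fixed excluded minor and fixed $\eta$, one can sample in polynomial time a weighted graph $\mathcal H$ on $\mathcal V$ of treewidth $O(\log n)$. Its distances satisfy $d_{\mathcal H}\ge d_{\mathcal G}$ and $\mathbb E\,d_{\mathcal H}(u,v)\le(1+\eta^2)d_{\mathcal G}(u,v)$ for all $u,v$. For trees and other graphs of bounded treewidth, $\mathcal H=\mathcal G$ will do.

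A tree decomposition of width $O(\log n)$ can then be found in polynomial time [18]. Round the edge costs of $\mathcal H$ up to multiples of $\eta B/(Kn^2)$, and delete edges costing more than $2B$. In this unit all costs are polynomially bounded integers.

**Definition 2 (Plan).** A *plan* consists of nodes $z_0=v_s,z_1,\dots,z_K$, multigraphs $\Gamma_1,\dots,\Gamma_K$ called *layers*, and disjoint node sets $S_1,\dots,S_K$. For each $j$:

1. $\Gamma_j$ is connected, uses each edge of $\mathcal H$ at most twice, and contains $z_{j-1}$, $z_j$ and $S_j$.
2. Its set of odd-degree nodes is $\{z_{j-1}\}\triangle\{z_j\}$.
3. The total cost of $\Gamma_1,\dots,\Gamma_j$ is at most $(j+2)\eta B$.

Nodes of $S_j$ have *label* $j$. The *value* of the plan is

$$\Phi=\sum_{j=1}^Kw_jF_A(S_1\cup\dots\cup S_j),$$

where $w_j=\eta/5$ for $j<K$ and $w_K=(\eta+4)/5$. These weights sum to one.

**Lemma 3.** Every plan yields a path $\mathcal Q$ in $\mathcal G$ with $l(\mathcal Q)\le2B$ and

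$$C_A(\mathcal Q)+4BF_A(\mathcal V(\mathcal Q))\le5B\Phi+3\eta B.$$

With probability at least $1-\eta$ over $\mathcal H$, some plan has labelled mass at most $M+1$ and value at most $R_A(B)/(5B)+\eta$.

*Proof.* Follow an Euler trail of each layer from $z_{j-1}$ to $z_j$, replacing its edges by shortest paths in $\mathcal G$. The total cost is at most $(1+2\eta)B$. The set $S_1\cup\dots\cup S_j$ is visited within cost $(j+2)\eta B$, so

$$C_A(\mathcal Q)\le3\eta B+\eta B\sum_{j<K}F_A(S_1\cup\dots\cup S_j).$$

This proves the first claim.

Let $\mathcal P$ attain $R_A(B)$. By Markov's inequality, with probability at least $1-\eta$ the sum of $d_{\mathcal H}-d_{\mathcal G}$ over its edges is at most $\eta B$. Cut $\mathcal P$ at the last node $z_j$ reached within cost $j\eta B$, for each $j$. Map each piece into $\mathcal H$ along shortest paths, and remove pairs of parallel edges until every used edge has multiplicity one or two. Rounding adds at most $\eta B$, because at most $Kn^2$ edges remain. This gives valid layers.

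Label each node by the piece that first reaches it. Since $F_A(\mathcal V_t(\mathcal P))$ is nonincreasing in $t$, we have $5B\Phi\le R_A(B)$. Finally, going in order of first visits, stop labelling once the labelled mass reaches $M$. Each failure probability in $\Phi$ is then either unchanged or, by (D2), at most $\eta$. ∎

Next draw $N$ independent posterior samples of $Z$. Call the sample *accurate* if, for every $S\subseteq\mathcal V$, the empirical means of

$$\Lambda_S,\qquad\Lambda_S\min(1,\Lambda_S),\qquad\prod_{v\in S}(1-p_v)$$

are within $\rho\delta$ of their expectations. These $3\cdot2^n$ variables lie in $[0,n]$. By Hoeffding's inequality, $N=O(n^3)$ samples are accurate with probability at least $1-\eta$.

Hats denote empirical quantities, so $\hat p_v$ is the empirical mass of $v$. For an accurate sample, $|\hat\Phi-\Phi|\le\eta$ for all plans, and (D1) gives

$$\hat{\mathbb E}\Lambda_S\le4\delta\quad\Longrightarrow\quad\hat{\mathbb E}[\Lambda_S\min(1,\Lambda_S)]\le5\rho\delta+\rho\delta=\zeta .\tag{2}$$

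### C. Regions and Local Plans

A *frame* specifies the following:

- a partition of $\mathcal V$ into a boundary $W$ and possibly empty *regions* $U_1,\dots,U_m$, with no edge of $\mathcal H$ between distinct regions;
- the nodes $z_0,\dots,z_K\in W$;
- for each $j$, the set $W_j\supseteq\{z_{j-1},z_j\}$ of boundary nodes in layer $j$;
- the labels on $W$.

**Lemma 4.** In polynomial time one can list frames with $|W|=O(\log n)$ that have the following property. Every plan with labelled empirical mass at most $M+2$ agrees with a listed frame in which the labelled nodes of each region have empirical mass at most $3\delta$.

*Proof.* Use a rooted tree decomposition in which each bag has at most two children and is the topmost bag of at most one node. Call a labelled node *heavy* if $\hat p_v>\delta$. There are at most $m$ heavy nodes. For every other labelled node, put weight $\hat p_v$ on its topmost bag.

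Repeatedly cut off a minimal rooted subtree of weight at least $\delta$. Each such subtree has weight less than $3\delta$. Including the remainder, this gives at most $m$ parts. Let $W$ consist of the root bags of the parts, the heavy nodes and the nodes $z_j$. Let $U_i$ contain the nodes outside $W$ whose topmost bag lies in part $i$.

A node occurring in two parts lies in the root bag of one of them, and hence in $W$. Both ends of an edge share a bag, so no edge joins distinct regions.

The algorithm tries all choices of part roots, heavy nodes and nodes $z_j$, and all $2^{O(K|W|)}$ choices of layers and labels on $W$. There are polynomially many. ∎

Fix a frame. Assign to region $i$ the edges with an end in $U_i$, and assign the edges inside $W$ to region 1. The *local plan* of region $i$ consists of its edges in each layer and the labels on $U_i$. The frame and the $m$ local plans determine the plan.

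Suppose that each pair (node, label) is given two polynomially bounded integer scores. The *signature* of a local plan consists of its $K$ layer costs and its two total scores.

**Lemma 5.** Given a listed frame, a region and the scores, one can compute in polynomial time a list of local plans with the following property. In any plan agreeing with the frame, the local plan of that region can be replaced by a listed one with the same signature, so that the result is again a plan agreeing with the frame.

*Proof.* Deferred to Appendix B. ∎

The list does not depend on the rest of the plan. This lets us replace the pieces of an unknown optimal plan one at a time.

### D. A Single Pass over the Regions

Consider the finite probability space of pairs $(j,Z)$, where $j$ has probability $w_j$ and $Z$ is an independent uniform choice among the $N$ samples. Inner products and norms below are those of $L^2$ on this space.

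For a local plan, let $\ell(j,Z)=\sum_vp_v(Z)$ and $h(j,Z)=1-\prod_v(1-p_v(Z))$, both taken over its nodes with label at most $j$. Let $b(j,Z)$ be the product of $1-p_v(Z)$ over the boundary nodes with label at most $j$. If the regions have functions $h_1,\dots,h_m$, then

$$\hat\Phi=\Big\langle b,\prod_i(1-h_i)\Big\rangle .$$

We compare this with the convex function $J(y)=\langle b,e^{-y}\rangle$. Since $0\le e^{-x}-(1-x)\le x^2/2$ on $[0,1]$,

$$\hat\Phi\le J\Big(\sum_ih_i\Big)\le\hat\Phi+\frac12\sum_i\|h_i\|^2.\tag{3}$$

Put $\alpha_k=1/(k+\eta m)$. For every listed frame and every order $\pi$ of the regions, the planner sets $y_0=0$ and does the following for $k=1,\dots,m$.

1. Set $g_k=b\,e^{-y_{k-1}}$.
2. Give node $v$ with label $j'$ the *mass score* $\lceil n\hat p_v/\delta\rceil$ and the *gain score* $\lfloor(n/\zeta)\langle g_k,\,p_v\mathbf 1_{\{j\ge j'\}}\rangle\rfloor$.
3. Compute the list of Lemma 5 for region $\pi(k)$. Branch over its members whose total mass score is at most $4n$.
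4. With $h_{(k)}$ the function $h$ of the chosen member, set $y_k=(1-\alpha_k)y_{k-1}+\alpha_km\,h_{(k)}$.

Among the branches that form a plan, together with the plan that stays at $v_s$, it returns one with least $\hat\Phi$. The depth $m$ is constant, so this takes polynomial time.

**Lemma 6.** Suppose that the sample is accurate. If some plan has labelled mass at most $M+1$ and empirical value $\hat\Phi^*$, then the returned plan has $\hat\Phi\le\hat\Phi^*+7\eta$.

*Proof.* Take the frame that Lemma 4 provides for this reference plan. Let $\ell_i^*,h_i^*$ be the functions of its local plans, and let $y^*=\sum_ih_i^*$. Each of these local plans has mass score at most $3n+n$.

Choose $\pi$ uniformly at random, and start from the reference plan. At step $k$, replace the local plan of region $\pi(k)$ by the first listed member that has the same signature and keeps the current plan valid. Lemma 5 guarantees one. This process follows a branch of the planner and ends in a plan. Moreover, $g_k$ depends only on $\pi(1),\dots,\pi(k-1)$.

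All local plans involved have empirical mass at most $4\delta$. By (1) and (2), each satisfies

$$\|h\|^2\le\zeta,\qquad0\le\ell-h,\qquad\langle1,\ell-h\rangle\le\zeta .$$

The gain score is preserved, and its rounding changes a total by at most $\zeta$. As $0\le g_k\le1$, it follows that

$$\langle g_k,h_{(k)}\rangle\ge\langle g_k,\ell_{(k)}\rangle-\zeta\ge\langle g_k,\ell^*_{\pi(k)}\rangle-2\zeta\ge\langle g_k,h^*_{\pi(k)}\rangle-2\zeta.\tag{4}$$

Let $\bar y_k$ be the average of $mh_i^*$ over the $m-k+1$ regions not processed before step $k$. It is the conditional expectation of $mh^*_{\pi(k)}$ given the earlier steps. It is also the mean of a sample drawn without replacement from $m$ vectors with average $y^*$ and squared norms at most $m^2\zeta$. Hence $\mathbb E\|\bar y_k-y^*\|^2\le m^2\zeta/(m-k+1)$. With (4) and $\|g_k\|\le1$, this gives

$$\mathbb E\langle g_k,y^*-mh_{(k)}\rangle\le2m\zeta+m\sqrt{\frac{\zeta}{m-k+1}}.\tag{5}$$

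Now let $\Delta_k=J(y_k)-J(y^*)$. By induction, $y_k=\alpha_km\sum_{i\le k}h_{(i)}$. So $y_{k-1}$ and $mh_{(k)}$ are nonnegative and have norm at most $m\sqrt\zeta$, which implies $\|y_k-y_{k-1}\|^2\le2\alpha_k^2m^2\zeta$. The second derivative of $e^{-x}$ is at most one for $x\ge0$, so

$$\Delta_k\le\Delta_{k-1}-\alpha_k\langle g_k,mh_{(k)}-y_{k-1}\rangle+\alpha_k^2m^2\zeta .$$

Convexity gives $\Delta_{k-1}\le\langle g_k,y^*-y_{k-1}\rangle$. We also have $\alpha_km^2\zeta\le m\zeta/\eta\le\eta$. Therefore

$$\frac{\Delta_k}{\alpha_k}\le\frac{\Delta_{k-1}}{\alpha_{k-1}}+\langle g_k,y^*-mh_{(k)}\rangle+\eta .$$

Sum over $k$, and use (5) and $\Delta_0\le1$:

$$(1+\eta)m\,\mathbb E\Delta_m\le\eta m+2m^2\zeta+2m\sqrt{m\zeta}+\eta m\le6\eta m .$$

Some order thus has $\Delta_m\le6\eta$. Since $y_m\le\sum_kh_{(k)}$ pointwise, (3) shows that the resulting plan satisfies

$$\hat\Phi\le J(y_m)\le J(y^*)+6\eta\le\hat\Phi^*+m\zeta/2+6\eta\le\hat\Phi^*+7\eta.\qquad∎$$

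*Proof of Lemma 2.* With probability at least $1-2\eta$, the sample is accurate and the plan in the second part of Lemma 3 exists. By Lemma 6, the returned plan then has $\Phi\le R_A(B)/(5B)+10\eta$. By Lemma 3, its path has objective at most $R_A(B)+53\eta B$. In every case the objective is at most $6B$. Its expectation is therefore at most $R_A(B)+65\eta B\le R_A(B)+\theta B$. ∎

**Remark 1.** Theorem 2 also covers sites in the Euclidean plane, with or without polygonal obstacles. Draw the visibility graph of the sites and obstacle corners, and add a node at every crossing. Give corners and crossings $p_v\equiv0$. The result is a planar graph of polynomial size with the same distances, and its costs can be rounded with arbitrarily small relative error.

## V. Constant-Factor Path Planner for Arbitrary Graphs

**Theorem 3.** Fix a dispersed class of models with a posterior sampler. On every graph, a randomized polynomial-time algorithm returns a path $\mathcal P$ to a terminal with $\mathbb E\,C(\mathcal P)\le14\,\mathrm{OPT}$.

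The dispersion constants affect only the running time. We combine a greedy argument [19] with randomly shifted geometric budgets [20].

We also use a result of Chaudhuri et al. [21] (see also [22]). Fix $\eta>0$. Given two nodes, polynomially bounded nonnegative integer node weights and a feasible quota, one can find in polynomial time a tree that contains both nodes and meets the quota. It costs at most $1+\eta$ times the cheapest path between the two nodes that meets the quota. The weighted statement follows from the unweighted one by duplicating nodes.

**Lemma 7.** In the setting of Theorem 3, fix $\eta\in(0,1/2]$. Given $A\ni v_s$ and $B$, one can find in randomized polynomial time a closed path $\mathcal Q$ with $l(\mathcal Q)\le2(1+\eta)B$ such that, for every $\mathcal P$ with $l(\mathcal P)\le B$,

$$\mathbb E\,F_A(\mathcal V(\mathcal Q))\le\tfrac12+\tfrac12F_A(\mathcal V(\mathcal P))+4\eta .$$

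*Proof.* We first note a fact that holds after any set of failures. If $0\le x\le\delta_0(\eta)/2$, a set of mass at least $x$ contains a success with probability at least $(1-\eta)x$. This is clear if one node has mass at least $x$. Otherwise some subset has mass in $[x,2x]$, and (1) and (D1) apply.

Let $f=1-F_A$, which is monotone and submodular. Truncate $\mathcal P$ once its mass reaches $M(\eta)$. This lowers $f(\mathcal V(\mathcal P))$ by at most $\eta$. In this proof put $\delta=\eta\delta_0(\eta)/2$ and $m=\lfloor(M(\eta)+1)/\delta\rfloor+1$. Choose breakpoints $z_0=v_s,\dots,z_m$ along $\mathcal P$, ending at its last node, so that the set $S_i$ of nodes first reached strictly between $z_{i-1}$ and $z_i$ has mass at most $\delta$.

With probability at least $1-\eta$, polynomially many samples estimate every value of $f$ within $\eta/(8mn)$. Assume that they do.

The algorithm tries all breakpoints and starts from $T_0=\{z_0,\dots,z_m\}$. At step $i$ it weights each node by its estimated marginal value for $f$ at $T_{i-1}$, rounded down to a multiple of $\eta/(4mn)$. For every quota, it computes a tree containing $z_{i-1}$ and $z_i$, and adds its nodes to form $T_i$. Among the branches whose trees cost at most $(1+\eta)B$ in total, it takes the best estimated $f(T_m)$ and doubles the trees to obtain $\mathcal Q$.

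Consider the branch with the correct breakpoints in which each quota is the weight of $S_i$. It meets the cost bound. Let $x_i\le\delta$ be the sum of the true marginal values of the nodes of $S_i$ at $T_{i-1}$. The corresponding sum for the $i$th tree is at least $x_i-\eta/m$.

If some $F_A(T_{i-1})\le\eta$, then $f(T_m)\ge1-\eta$. Otherwise, condition on the failure of $A\cup T_{i-1}$. Marginal values divided by $F_A(T_{i-1})$ are then masses, and $x_i/F_A(T_{i-1})\le\delta_0(\eta)/2$. The opening fact gives

$$f(T_i)-f(T_{i-1})\ge(1-\eta)(x_i-\eta/m).$$

Submodularity gives $\sum_ix_i\ge f(\mathcal V(\mathcal P))-f(T_m)$. In either case, $f(T_m)\ge f(\mathcal V(\mathcal P))/2-\eta$. Truncation, selection by estimates and sampling failure each lose at most a further $\eta$. ∎

*Proof of Theorem 3.* Run rounds as in Section IV-A, using the closed paths of Lemma 7. Use the budgets $B_k=\eta l_{\min}(4/3)^{k-U}$, with $U$ uniform on $[0,1]$. For fixed $U$, put $u_k=B_k\,\mathbb Ea_k$. Lemma 7, applied to a prefix of $\mathcal P^*$, gives

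$$u_k\le\tfrac43\big(\tfrac12+4\eta\big)u_{k-1}+\tfrac12B_ks(B_k).$$

Round $k$ has expected cost at most $\frac83(1+\eta)u_{k-1}$, and the final leg at most $u_{\bar k}$. Moreover, $u_0\le\eta\,\mathrm{OPT}$, and a change of variables gives $\mathbb E_U\sum_kB_ks(B_k)\le\mathrm{OPT}/\ln(4/3)$. Summing the recursion bounds the approximation factor by

$$\frac{8(1+\eta)}{1-16\eta}\left(\eta+\frac1{2\ln(4/3)}\right).$$

As $\eta\to0$, this tends to $4/\ln(4/3)<13.91$. A small fixed $\eta$ completes the proof. ∎

## VI. Applications

### A. Sampling Rover

Let $Z$ be a Gaussian field over the sites. If $Z_v$ is the log-odds of finding a sample, the link is $q(x)=1/(1+e^{-x})$. If site $v$ holds a Poisson number of samples with mean $e^{Z_v}$, as in a log-Gaussian Cox process, the link is $q(x)=1-\exp(-e^x)$. In both cases $1-q$ is log-concave and $0\le q'\le q$, so Lemma 1(a) applies.

**Corollary 1.** For either link and any fixed bound on the variances of the $Z_v$, the guarantees of Theorems 2 and 3 hold for every mean vector and every covariance matrix within that bound.

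### B. Connectivity Seeking Robot

Let the sites be any connected subset of the unit square grid, with four-neighbor moves and a terminal attached to one site. Site $v$ is connected when $Z_v+\xi_v\ge0$. The mean of $Z_v$ is its link margin in dB and is arbitrary. The shadowing covariance is $\sigma_{\rm SH}^2e^{-\|u-v\|/\beta_{\rm SH}}$, and the $\xi_v$ are independent fading terms in dB.

Row sums give $\|\Sigma\|=O(\sigma_{\rm SH}^2(1+\beta_{\rm SH})^2)$, whatever the size of the workspace. Conditioning on prior measurements with Gaussian noise only decreases $\Sigma$.

Suppose that $\xi_v$ has a smooth positive log-concave density $\psi$ with finite Fisher information $I$. Then $q(x)=\int_{-x}^\infty\psi$, and $1-q$ is log-concave. By Cauchy–Schwarz,

$$0\le q'(x)=-\int_{-x}^\infty\psi'\le\sqrt{I\,q(x)} .$$

So Lemma 1(b) applies. This covers log-normal fading. It also covers Nakagami fading with parameter $\nu$, whose log-power has, up to a shift, density proportional to $\exp(\nu x-e^x)$ and Fisher information $\nu$. Rayleigh fading is the case $\nu=1$.

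**Corollary 2.** Fix the shadowing parameters and a Nakagami or log-normal fading law. For a robot on such a grid that observes only whether it is connected, minimizing the expected distance until connectivity admits a randomized polynomial-time approximation scheme.

**Remark 2.** The simulations in [1] use Rician fading. Its distribution function in dB need not be log-concave, and Corollary 2 does not cover it.

## VII. Conclusions and Future Work

We have shown that independence is not needed for near-optimal planning until success. For dispersed models with posterior sampling, there is a randomized approximation scheme on minor-free graphs and a factor of 14 on all graphs. These models include Gaussian log-odds of bounded variance with any covariance structure.

Two questions remain. One is whether the exponent of the running time can be made independent of $\epsilon$ and the variance bound. The other concerns a robot that also measures signal strength as it moves. Its optimal policy need not be a path, and our guarantees do not compare against that policy.

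## Appendix

### A. Proof of Lemma 1

In case (c), $\Lambda_S$ always lies within a factor $\kappa$ of $\mathbb E_A\Lambda_S$. Take $\delta_0(\rho)=\rho/\kappa$ and $M(\rho)=\kappa\ln(1/\rho)$.

In the Gaussian cases, write $Z=\mu+L\omega$, with $\omega$ standard normal and $LL^{\mathsf T}=\Sigma$. Put $\kappa=\sigma\lambda$ and regard $\Lambda=\Lambda_S$ as a function of $\omega$. Its gradient is $L^{\mathsf T}x$, where $x_v=q_v'(Z_v)$ on $S$ and $x_v=0$ elsewhere.

In case (a), the rows of $L$ have norm at most $\sigma$, so $\|\nabla\Lambda\|\le\kappa\Lambda$. In case (b), $\|\nabla\Lambda\|^2\le\sigma^2\|x\|^2\le\kappa^2\Lambda$. In both cases, for $0<\eta\le1$,

$$\ln(\Lambda+\eta)\ \text{ is }\ (2\kappa/\sqrt\eta)\text{-Lipschitz}.\tag{6}$$

Given the failure of $A$, the law of $\omega$ has a density proportional to $\prod_{v\in A}(1-q_v(Z_v))$ with respect to the standard Gaussian measure. This density is log-concave. By Caffarelli's contraction theorem [23], such a law is the image of the standard Gaussian measure under a 1-Lipschitz map. We may therefore treat the posterior $\Lambda$ as a function of a standard normal vector that still satisfies (6).

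*Condition (D1).* Put $\eta=\rho/6$ and $s=\sqrt\eta\ln(4/3)/(2\kappa)$. Let $t\ge\eta$. By (6), every point within distance $s$ of $\{\Lambda\ge t\}$ has $\Lambda\ge\frac34(t+\eta)-\eta\ge t/2$. Let $\Psi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [24] gives

$$\Pr(\Lambda\ge t)=\Psi(r)\quad\Longrightarrow\quad\Pr(\Lambda\ge t/2)\ge\Psi(r+s).$$

If $\mathbb E_A\Lambda\le\delta_0$, then $\Psi(r)\le\delta_0/\eta$ by Markov's inequality. Since $\Psi(r)/\Psi(r+s)\to0$ as $r\to-\infty$, some $\delta_0$ depending only on $\rho$ and $\kappa$ ensures

$$\Pr(\Lambda\ge t)\le\eta\Pr(\Lambda\ge t/2)\qquad\text{for all }t\ge\eta .$$

Integrating over $t\ge\eta$ gives $\mathbb E_A(\Lambda-\eta)^+\le2\eta\,\mathbb E_A\Lambda$. Finally, $\Lambda\min(1,\Lambda)\le2\eta\Lambda+2(\Lambda-\eta)^+$. Taking expectations gives the bound $6\eta\,\mathbb E_A\Lambda=\rho\,\mathbb E_A\Lambda$.

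*Condition (D2).* By (6), $Y=\ln(1+\Lambda)$ is $2\kappa$-Lipschitz. Gaussian concentration [24] gives $\mathbb E_Ae^Y\le\exp(\mathbb E_AY+2\kappa^2)$ and $\operatorname{Var}Y\le4\kappa^2$. If $\mathbb E_A\Lambda\ge M$, then $\mathbb E_AY\ge\ln(1+M)-2\kappa^2$. For $M$ large in terms of $\rho$ and $\kappa$, Chebyshev's inequality gives $\Pr(\Lambda<\ln(2/\rho))\le\rho/2$. Hence $F_A(S)\le\mathbb E_Ae^{-\Lambda}\le\rho$. ∎

### B. Proof of Lemma 5

We apply the rank-based method of [12] to all $K$ layers at once. Take a nice tree decomposition [18] of the graph formed by $W\cup U_i$ and the edges of region $i$, with $W$ added to every bag. Its root and leaf bags equal $W$, and all bags have size $O(\log n)$. Each step introduces a node, introduces an edge, forgets a node, or joins two equal bags. Every edge is introduced once.

A *partial plan* at a bag $X$ specifies the labels of the forgotten nodes and, for each layer $j$:

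- a set $X_j\subseteq X$ with $X_j\cap W=W_j$;
- multiplicities in $\{0,1,2\}$ for the edges introduced so far, such that every end in $X$ of a used edge lies in $X_j$.

Its $j$th layer consists of these edges, their ends and $X_j$. The partial plan is *admissible* if, in each layer $j$, every forgotten node has even degree, every forgotten node with label $j$ is present, and every component meets $X_j$. Its *type* consists of the sets $X_j$, the degree parities on $X$ in each layer, and its signature so far. There are polynomially many types.

Associate with it a vector $\chi$ over $\mathrm{GF}(2)$, indexed by tuples $(Y_1,\dots,Y_K)$ with $z_j\in Y_j\subseteq X_j$. An entry is 1 exactly when, for every $j$, no component of layer $j$ meets both $Y_j$ and $X_j\setminus Y_j$. The dimension is at most $2^{K|X|}$, which is polynomial.

Now take a plan agreeing with the frame. It restricts to an admissible partial plan at $X$, with $X_j$ the set of nodes of $X$ in $\Gamma_j$. Its remaining edges, together with the sets $X_j$, define a vector $\chi'$ in the same way. Every component of the remainder meets $X_j$, since $\Gamma_j$ is connected.

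Substitute any admissible partial plan of the same type, with vector $\chi$. All conditions on parities, costs and labels are preserved. If the new layer $j$ has $c_j$ components, exactly $2^{c_j-1}$ sets $Y_j$ split no component on either side. Therefore

$$\chi\cdot\chi'=\prod_j2^{c_j-1}\pmod 2 .$$

The substitution gives a plan exactly when $\chi\cdot\chi'=1$.

Process the bags from the leaves upward. At each bag, generate all admissible partial plans obtained by applying its step to those retained at its children. For each type, retain only a subfamily whose vectors form a basis for the span of the generated vectors. Every table has polynomial size and is computed in polynomial time.

We claim that any plan agreeing with the frame can be changed below a bag, preserving its type there, so that its partial plan is retained. Apply the claim first at each child in turn. The partial plan at the bag is then among those generated. Its vector satisfies $\chi\cdot\chi'=1$ and is a sum of retained vectors of the same type. One of those vectors also has inner product 1 with $\chi'$, and we substitute its partial plan. This proves the claim by induction.

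At the root, partial plans are local plans, and the type includes the signature. The root table is the required list. ∎
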